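# Sharp Approximation Bounds for Recurrent Neural Networks over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one deep ReLU recurrent neural network (RNN) can approximate a different Hölder function at each of $N$ time steps. For $\gamma$-smooth functions of the last $k$ tokens in $[0,1]^d$, networks of width $W$ and depth $L$ above a constant have worst-case error of order
$$\big(W^2L^2\log W/N+WL\big)^{-\gamma/(dk)},$$
up to the form of the logarithm when the depth is superpolynomial in the width. Thus the fast rate of Jiao, Wang and Yan cannot persist over long horizons, where exactly half of its exponent is lost. Nothing more is lost, even for infinitely many unrelated targets. We also characterize, with the same precision, all attainable sequences of tolerances. The lower bounds allow arbitrary real weights and hold in $L^1$, and the upper bounds are uniform.

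## 1 Introduction

A recurrent neural network produces an output at every time step from a single set of weights. Its approximation capacity should therefore be measured against a sequence of targets. Song et al. [14] proved that deep narrow RNNs are universal for such sequences. Jiao, Wang and Yan [7] obtained rates: an RNN of width $W$ and depth $L$ approximates $N$ past-dependent Hölder functions simultaneously, with error $(WL)^{-2\gamma/D}$, up to logarithms, for a target of $D$ variables. For fixed $N$ this is nearly optimal. It agrees with the rate of feedforward networks [15, 9, 12], whose sharpest form is $(W^2L^2\log W)^{-\gamma/D}$ [11, 10].

These results leave open the cost of the horizon $N$. The construction in [7] runs one subnetwork per time step. Even for targets of bounded memory it gives only $(WL/N)^{-2\gamma/D}$, up to logarithms. The lower bound in [7] treats each step separately, so it detects no cost of simultaneous approximation.

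A different line of work lets an RNN of fixed size run for a long time on one input, so as to approximate one function increasingly well. Abadie, Hutter and Bölcskei [1] proved universality in this setting, and Huang, Pang and Ye [6] found the sharp rate in the running time. In our problem a new input and a new target arrive at every step, and the answer is due at once.

### 1.1 Contributions

We address two questions.

Q1. *How does the best simultaneous approximation error depend on width, depth and horizon?*

Q2. *If different time steps require different accuracies, which requirements can one RNN meet?*

- We prove the rate stated in the abstract (Theorem 1). In particular, accuracy $\varepsilon$ at all times requires, and is achieved with, order $\varepsilon^{-D/\gamma}$ neurons. A single time step needs only about the square root of this number.

- We answer Q2 by one family of inequalities (Theorem 2). Up to logarithms, an RNN behaves as if it had a store of $W^2L^2$ bits that can be used once, and a buffer of $WL^2$ bits that refills at $WL$ bits per step.

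- We show that the pseudo-dimension at step $t$ grows linearly in $t$, up to a logarithm (Proposition 3). This answers the question in [7, Section 2.4] of whether their factor $t^4$ is tight. It also shows that the usual pseudo-dimension argument cannot give our lower bound.

### 1.2 Organization

Section 2 states the results. Sections 3 and 4 prove the two parts of Theorem 2, and Section 5 deduces Theorem 1. Section 6 concludes. The lemmas and Proposition 3 are proved in Appendix A.

## 2 Summary of Results

Fix $d,k\in\mathbb N$ and $\gamma>0$, and put $D=dk$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,k,\gamma$ unless stated otherwise. Logarithms are to base 2, and $\sigma(x)=\max\{x,0\}$.

### 2.1 Recurrent neural networks and targets

We use the architecture of [7]. A network $\mathcal N\in\mathcal{RNN}(W,L)$ acts on $X=(x[1],x[2],\dots)$, with $x[t]\in[0,1]^d$, by
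$$h_0[t]=Px[t],\qquad h_i[t]=\sigma\big(A_ih_i[t-1]+B_ih_{i-1}[t]+c_i\big),\qquad \mathcal N(X)[t]=Qh_L[t]\in\mathbb R.$$
Here $1\le i\le L$, $h_i[t]\in\mathbb R^W$ and $h_i[0]=0$. There are at most $(d+4)W^2L$ parameters, all unrestricted. The classes increase with $W$ and $L$.

Let $\mathcal H$ be the Hölder unit ball on $[0,1]^D$. Its norm is the sum of the sup norms of all derivatives of order at most $\lceil\gamma\rceil-1$ and the $(\gamma+1-\lceil\gamma\rceil)$-Hölder seminorms of those of top order.

For $t\in\mathbb T=\{k,k+1,\dots\}$, write $z[t]=(x[t-k+1],\dots,x[t])$. For $f\in\mathcal H$, set
$$e_p(\mathcal N,f,t)=\|\mathcal N(X)[t]-f(z[t])\|_{L^p([0,1]^{d\times t})}.$$
Targets $f_t(z[t])$ with $f_t\in\mathcal H$ are past-dependent Hölder functions in the sense of [7], with the same norm. Keeping their memory fixed separates the cost of the horizon from the curse of dimensionality.

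Finally, let
$$\lambda_-=\log W,\qquad \lambda_+=\min\{W,\log(2WL)\}.$$

### 2.2 Approximation over long horizons

Suppose that an output is required $N$ times, at intervals of $g$ steps. The worst-case error is
$$\mathcal E_p(W,L,N,g)=\sup_{(f_t)\subset\mathcal H}\ \inf_{\mathcal N\in\mathcal{RNN}(W,L)}\ \sup_{t\in\{k+jg:\ 0\le j<N\}}e_p(\mathcal N,f_t,t).$$

**Theorem 1.** *There is a constant $C_0$ such that, for $p\in[1,\infty]$, $N\in\mathbb N\cup\{\infty\}$ and $g\in\mathbb N$,*
$$\Big(\frac{\lambda_+W^2L^2}{N}+WL\min\{g,\lambda_+L\}\Big)^{-\gamma/D}\lesssim\mathcal E_p(W,L,N,g)\lesssim\Big(\frac{\lambda_-W^2L^2}{N}+WL\min\{g,\lambda_-L\}\Big)^{-\gamma/D}.$$
*The lower bound holds for all $W,L\ge1$, and the upper bound for $W,L\ge C_0$.*

The case $g=1$ is simultaneous approximation at consecutive steps. For all $W,L\ge C_0$ we obtain
$$\mathcal E_p(W,L,N,1)\asymp(WL)^{-\gamma/D}\qquad\text{whenever }\lambda_+WL\le N\le\infty.$$
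Long pauses between outputs restore the fast rate in the depth, but not in the width. Indeed, for $N=\infty$ and all large $g$ the error is $(WL^2)^{-\gamma/D}$, up to logarithms.

The two bounds match for all $N$ and $g$ if $L$ is at most a fixed power of $W$, or if $W$ is bounded. The remaining gap between $\lambda_-$ and $\lambda_+$ is already open for one function and feedforward networks [10].

### 2.3 Arbitrary sequences of tolerances

Let $\varepsilon_t\in(0,\infty]$ for $t\in\mathbb T$, where $\infty$ means that nothing is required. We call $(\varepsilon_t)$ *$p$-attainable* if, for every sequence $(f_t)\subset\mathcal H$, some $\mathcal N\in\mathcal{RNN}(W,L)$ satisfies $e_p(\mathcal N,f_t,t)\le\varepsilon_t$ for all $t$.

For a finite set $T$ of integers, let $\kappa(T)$ be its number of *runs*, that is, maximal blocks of consecutive integers. Define
$$\Phi_\lambda(T)=WL\,|T|+\lambda WL^2\,\kappa(T)+\lambda W^2L^2.$$

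**Theorem 2.** *There are constants $c,C,C_0>0$ with the following properties.*

*(i) If $(\varepsilon_t)$ is $1$-attainable, then $\sum_{t\in T}\varepsilon_t^{-D/\gamma}\le C\,\Phi_{\lambda_+}(T)$ for every finite $T\subset\mathbb T$.*

*(ii) If $W,L\ge C_0$ and $\sum_{t\in T}\varepsilon_t^{-D/\gamma}\le c\,\Phi_{\lambda_-}(T)$ for every finite $T\subset\mathbb T$, then $(\varepsilon_t)$ is $\infty$-attainable.*

Describing $f_t$ to accuracy $\varepsilon_t$ takes about $\varepsilon_t^{-D/\gamma}$ bits. The three terms of $\Phi_\lambda$ are the refill rate, the buffer and the store mentioned above.

As in [7], arithmetic is exact. Unbounded precision is unavoidable for $N=\infty$, because finitely many networks cannot approximate all target sequences.

### 2.4 Comparison with pseudo-dimension bounds

Let $\mathcal V_t=\{X\mapsto\mathcal N(X)[t]:\mathcal N\in\mathcal{RNN}(W,L)\}$. The covering bounds of [7] are derived from $\operatorname{Pdim}(\mathcal V_t)\lesssim t^4W^2L^2\log(tWL)$.

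**Proposition 3.** *For $W,L$ above a constant and all $t\ge1$,*
$$W^2L(L+t)\log W\lesssim\operatorname{Pdim}(\mathcal V_t)\lesssim W^2L(L+t)\log(WLt).$$

Linear dependence on the input length goes back to Koiran and Sontag [8]; see also [2]. We obtain the joint dependence on width and depth by the methods of [3].

Fitting $N$ targets with $m$ independent bumps each shatters $Nm$ input sequences. Comparing this with Proposition 3 gives at best $m\lesssim W^2L\log W$ for large $N$. Theorem 1 requires $m\lesssim WL$, which is smaller by more than a factor $W$.

## 3 Proof of Theorem 2(i)

We test the network on inputs that all branch off one reference sequence. Along that sequence, each neuron contributes one bit per step, namely whether it is active. Once these bits are fixed, only the last $k$ steps of each test input involve any further switching.

Fix a reference sequence $X^\circ$. A *probe* is a pair $(t,z)\in\mathbb T\times[0,1]^D$. Its *label* is $+1$ if the output at step $t$ on the input $(x^\circ[1],\dots,x^\circ[t-k],z)$ is positive, and $-1$ otherwise.

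**Lemma 4.** *Fix $X^\circ$ and $M\ge1$ probes with times in a finite set $T\subset\mathbb T$. Put $\Theta=(d+4)W^2L+\kappa(T)WL$ and $\Delta=L+|T|+k$. The number $\Pi$ of label vectors produced by $\mathcal{RNN}(W,L)$ satisfies*
$$\log\Pi\le WL|T|+\Theta\min\big\{(kL+1)\log(4eMW\Delta),\ 2kWL+\log(4eM\Delta)\big\}.$$

We pass from $L^1$ errors to labels by sampling bump functions at random points, as in [6].

*Proof of Theorem 2(i).* Write $\lambda=\lambda_+$, so that $1\le\lambda\le W$.

**Step 1: many label vectors.** Choose $\varphi\in C_c^\infty((0,1)^D)$ equal to 1 on $[\frac14,\frac34]^D$. By scaling and disjointness of supports, there is $c_1>0$ such that
$$z\mapsto c_1n^{-\gamma}\sum_{\nu\in\{0,\dots,n-1\}^D}\omega_\nu\,\varphi(nz-\nu)\tag{1}$$
belongs to $\mathcal H$ for all $n\ge1$ and all signs $\omega_\nu$. Set
$$n_t=\big\lfloor(2^{-D-3}c_1/\varepsilon_t)^{1/\gamma}\big\rfloor,\qquad M=\sum_{t\in T}n_t^D.$$
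Then $\sum_{t\in T}\varepsilon_t^{-D/\gamma}\lesssim|T|+M$. It suffices to prove $M\lesssim\Phi_\lambda(T)$, and we may assume $M\ge1$.

Each $\omega=(\omega_{t,\nu})\in\{\pm1\}^M$ defines targets $f_t$ by (1) with $n=n_t$. We take $f_t=0$ if $t\notin T$ or $n_t=0$. Fix a network $\mathcal N_\omega$ meeting the tolerances for these targets.

Draw the tokens of $X^\circ$ independently and uniformly. Independently, draw $z_{t,\nu}$ uniformly from $(\nu+[\frac14,\frac34]^D)/n_t$. These cubes are disjoint and have volume $(2n_t)^{-D}$. If the label of $(t,z_{t,\nu})$ under $\mathcal N_\omega$ differs from $\omega_{t,\nu}$, the error on that input is at least $c_1n_t^{-\gamma}$. Hence the expected number of wrong labels at time $t$ is at most
$$(2n_t)^Dn_t^\gamma\varepsilon_t/c_1\le n_t^D/8.$$

Average also over uniform $\omega$. For some choice of $X^\circ$ and the probes, the mean number of wrong labels is at most $M/8$. At least half of all $\omega$ then lie within Hamming distance $M/4$ of a label vector. By Hoeffding's inequality, a ball of that radius has at most $2^Me^{-M/8}$ points. Therefore
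$$\log\Pi\ge M/8-1.\tag{2}$$

**Step 2: small sets.** Suppose $|T|\le n_0:=\lceil\lambda WL\rceil\le W^2L$. Then $\Theta\lesssim W^3L^2$ and $\Delta\lesssim W^2L$. By (2) and Lemma 4,
$$M\lesssim(WL)^3\log(2MWL)\lesssim(WL)^3\sqrt{MWL},$$
so $M\lesssim(WL)^7$. The minimum in Lemma 4 is therefore $O(\lambda L)$. Applying (2) and Lemma 4 again gives
$$M\lesssim WL|T|+\Theta\lambda L\lesssim\Phi_\lambda(T).$$

**Step 3: all sets.** List $T$ in increasing order and cut it into sets $T_1,\dots,T_u$ of size $n_0$, the last possibly smaller. Each cut creates at most one run, and $u-1\le|T|/n_0$. Thus
$$\sum_i\Phi_\lambda(T_i)\le\Phi_\lambda(T)+2(u-1)\lambda W^2L^2\le3\Phi_\lambda(T).$$
Summing the result of Step 2 over the $T_i$ completes the proof. ∎

## 4 Proof of Theorem 2(ii)

We first build a lookup table whose contents change at every step. We then store spline coefficients in it.

Let $w\ge2$ and $l\ge1$ be integers, and put $b=\lfloor\log w\rfloor$. A *$(w,l)$-module* is an RNN of width $O(w)$ and depth $O(l)$, with boundedly many inputs and affine outputs, whose output at step $t$ depends only on $t$ and its input at step $t$. Feedforward networks applied token by token are examples. Below, the implied constants may also depend on an integer $K\ge1$, which will be fixed in terms of $\gamma$.

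Boundedly many modules can be composed or run together, carrying values by $v=\sigma(v)-\sigma(-v)$. Any number of modules with a common input can be summed in two ways:

- In parallel, the widths add.
- In series, the depths add, and a constant extra width carries the input and the partial sum.

In particular, a sum of $O(wl)$ modules of bounded size is a $(w,l)$-module.

For a bit sequence $\beta=(\beta_0,\beta_1,\dots)$, write $\langle\beta\rangle=\sum_{i\ge0}2\beta_i3^{-i-1}\in[0,1]$. Finite strings are padded with zeros. The next lemma collects versions of known feedforward constructions [3, 9, 11].

**Lemma 5.** *Each of the following maps is computed exactly by a $(w,l)$-module.*

*(a) $y\mapsto\lfloor y\rfloor$, for $y\in[0,w^{Kl})$ with fractional part at most $1-\delta$, where $\delta\in(0,1)$ is given. In particular, integers in this range can be divided with remainder by any given positive integer.*

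*(b) $y\mapsto\operatorname{dist}(y,\mathbb Z)$, for $y\in[0,w^{Kl}]$.*

*(c) $(\langle\beta\rangle,i)\mapsto\beta_i$, for all $\beta$ and all integers $0\le i<2lb$.*

*(d) $n\mapsto\xi_n$, for integers $0\le n<w^2l$ and any given numbers $\xi_n\in[0,1]$.*

Recurrence enters through the Cantor-set stacks of Siegelmann and Sontag [13], which we call *tapes*.

**Lemma 6.** *(a) For every $\beta$, one recurrent layer with four neurons and no input outputs $\langle\beta_{t-1},\beta_t,\dots\rangle$ and $\beta_{t-1}$ at step $t$.*

*(b) Let $(\alpha_t)$ be a sequence of integers in $[0,w^{Kl})$, or a nonnegative sequence with at most $Kwl$ distinct values. For any $V>0$, a $(w,l)$-module outputs $\alpha_tv$ at step $t$ on input $v\in[0,V]$.*

The main construction is the following.

**Lemma 7.** *Let $s_t\in\{0,1\}^{m_t}$, $t\ge1$, be strings whose lengths $m_t\ge0$ satisfy*
$$\sum_{t\in T}m_t\le wl\,|T|+wl^2b\,\kappa(T)+w^2l^2b\qquad\text{for all finite }T\subset\mathbb N.\tag{3}$$
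*There is a $(w,l)$-module with values in $[0,1]$ that outputs $s_t(a)$ at step $t$ on every input $a\in\{0,\dots,m_t-1\}$.*

To reduce functions to strings without losing a logarithm, we quantize across scales, in the spirit of [12]. Let $r=\lceil\gamma\rceil+1$, and let
$$\psi(v)=\frac1{(r-1)!}\sum_{i=0}^r(-1)^i\binom ri\sigma(v-i)^{r-1}$$
be the cardinal B-spline. It is continuous, takes values in $[0,1]$, is supported on $[0,r]$, and is symmetric about $r/2$. Put $\psi_{j,\nu}(z)=\prod_{i=1}^D\psi(2^jz_i-\nu_i)$.

An *elementary function* of level $j\ge0$ and type $\varrho\in\{0,\dots,r\}^D$ has the form
$$G=\sum_{\mu\in\{0,\dots,2^j-1\}^D}s(\mu)\,\psi_{j,(r+1)\mu-\varrho},\qquad s(\mu)\in\{0,1\}.$$

**Lemma 8.** *There is a fixed finite list of signs and types $(\eta_a,\varrho_a)$ with the following property. For every $f\in\mathcal H$ there are elementary functions $G_{j,a}$ of level $j$ and type $\varrho_a$ such that, for all $J\ge0$,*
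$$\Big\|f-\sum_{j=0}^J\sum_a\eta_a2^{-j\gamma}G_{j,a}\Big\|_{L^\infty([0,1]^D)}\lesssim2^{-J\gamma}.$$

**Lemma 9.** *Fix a type $\varrho$ and a set of time steps. At each of these steps let $G_t$ be elementary of type $\varrho$ and level $j_t$, where $2^{j_t}\le w^{Kl}$. Put $m_t=2^{j_tD}$ at these steps and $m_t=0$ elsewhere, and assume (3). Then a $(w,l)$-module with input $z\in[0,1]^D$ outputs $2^{-j_t\gamma}G_t(z)$ within error $w^{-Kl}$ at these steps, and outputs $0$ at all others.*

*Proof of Theorem 2(ii).* First consider integers $J_t\ge-1$, with $J_t=-1$ for $t<k$. Suppose that for all finite $T$,
$$\sum_{t\in T:\,J_t\ge0}2^{J_tD}\le\tfrac14\big(wl|T|+wl^2\kappa(T)\log w+w^2l^2\log w\big).\tag{4}$$
Let $n=\max\{w,l\}$. Taking $T$ to be a singleton shows that $2^{J_t}\le n^5$. For integers $0\le i\le5\log n$, put
$$n_i=\big\lceil\max\{2^{-i/2}n,\sqrt n\}\big\rceil.$$
Obtain $(w_i,l_i)$ from $(w,l)$ by replacing the larger entry by $n_i$, taking $w$ in a tie. Then $w_i\ge2$ and
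$$\sum_in_i\lesssim n,\qquad w_i^{l_i}\ge\sqrt n,\qquad\lfloor\log w_i\rfloor\ge\tfrac14\log w.$$
The right side of (3) for $(w_i,l_i)$ is thus at least $2^{-i}$ times the right side of (4).

Expand each $f_t$ by Lemma 8 up to level $J_t$. For each pair $(i,a)$, use one $(w_i,l_i)$-module for the term with index $a$ and level $J_t-i$, at all steps where $J_t\ge i$. Its strings have length $2^{-iD}2^{J_tD}$, so (3) holds. With $K=\lceil10\gamma\rceil+10$, Lemma 9 applies and gives error at most $n^{-5\gamma-5}$ for each module.

Sum the modules with signs $\eta_a$, in parallel if $w\ge l$ and in series otherwise. Precede them by one recurrent layer that shifts the nonnegative tokens to form $z[t]$, padded with zeros for $t<k$. A constant neuron absorbs the output bias.

The resulting RNN has width at most $C_1w$ and depth at most $C_1l$. It outputs 0 when $J_t=-1$. At every other step, its uniform error is
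$$O\big(2^{-J_t\gamma}+n^{-5\gamma-5}\log n\big)\le C_22^{-J_t\gamma}.$$

Now take $C_0=2C_1$, $w=\lfloor W/C_1\rfloor$ and $l=\lfloor L/C_1\rfloor$. If $\varepsilon_t\ge1$, put $J_t=-1$, which suffices because $\|f_t\|_\infty\le1$. Otherwise take the least $J_t\ge0$ with $C_22^{-J_t\gamma}\le\varepsilon_t$, so that $2^{J_tD}\lesssim\varepsilon_t^{-D/\gamma}$.

We have $w\asymp W$, $l\asymp L$, $\log w\asymp\log W$ and $\kappa(T\cap\mathbb T)\le\kappa(T)$. The hypothesis therefore implies (4) when $c$ is small enough. ∎

## 5 Proof of Theorem 1

Let $Z=\{k+jg:0\le j<N\}$. Put $\varepsilon_t=\varepsilon$ on $Z$ and $\varepsilon_t=\infty$ elsewhere, and write $m=\varepsilon^{-D/\gamma}$. Since $e_1\le e_p\le e_\infty$, it suffices to bound $\mathcal E_1$ below and $\mathcal E_\infty$ above.

If $\varepsilon>\mathcal E_1$, these tolerances are $1$-attainable. For finite $n\le N$, apply Theorem 2(i) to the interval spanned by the first $n$ points of $Z$, and then to those points alone. This gives
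$$nm\lesssim ngWL+\lambda_+W^2L^2,\qquad nm\lesssim n\lambda_+WL^2+\lambda_+W^2L^2.$$
Taking $n=N$, or letting $n\to\infty$, proves the lower bound.

For the upper bound, take
$$m=c\big(\lambda_-W^2L^2/N+WL\min\{g,\lambda_-L\}\big).$$
Every finite $T$ satisfies $|T\cap Z|\le\min\{N,\ |T|/g+\kappa(T)\}$. Hence $m|T\cap Z|\le c\,\Phi_{\lambda_-}(T)$, and Theorem 2(ii) applies. ∎

## 6 Conclusion

For targets of bounded memory, the cost of the horizon in the simultaneous approximation theorem of [7] can be capped, but not removed. Over long horizons the error is determined by the number of neurons alone, and its exponent is half of that for a single step. Theorem 2 describes the intermediate cases. Our results leave open the gap between $\lambda_-$ and $\lambda_+$ for very deep networks, and the optimal error when the width or depth is below $C_0$.

## Appendix A Proofs

### A.1 Proof of Lemma 4

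We use Warren's bound in the form of [3, Lemma 17]. If $s\ge\Theta$ real polynomials in $\Theta$ variables have degree at most $\Delta$, their positivity indicators take at most $2(2es\Delta/\Theta)^\Theta$ joint values. For $s<\Theta$ there are at most $2^\Theta$ values. In all cases the number is at most
$$(4es\Delta)^\Theta.\tag{5}$$

For each run $\{\tau,\dots,\tau'\}$ of $T$, replace the hidden state on $X^\circ$ at time $\tau-k$ by $WL$ free variables. Together with the parameters, this gives at most $\Theta$ variables.

Next, for each run, declare every neuron at times $\tau-k+1,\dots,\tau'-k$ active or inactive, and replace its ReLU by the identity or by zero accordingly. There are at most $2^{WL|T|}$ declarations in total.

Fix one. For each $t$ in a run, the formal state at time $t-k$ is now a polynomial in the variables. From that state, evaluate a probe $(t,z)$ by $k$ steps of the true ReLU recursion. Every actual label vector arises in this way, by using the actual states and activations on $X^\circ$. It therefore suffices to count label vectors for one declaration, with all variables unrestricted.

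Once the preceding activations are fixed, a preactivation in layer $i$ at time $\tau-k+s$ is a polynomial of degree at most $i+s$, by induction on $i+s$. All preactivations and outputs thus have degree at most $\Delta$.

For the first bound, process the $kL$ pairs (step, layer) of the probes in order, treating all probes together, and finish with the outputs. Given the earlier signs, each of these $kL+1$ rounds involves at most $MW$ fixed polynomials. By (5), there are at most $(4eMW\Delta)^{\Theta(kL+1)}$ label vectors.

For the second bound, consider each probe and each of the $2^{kWL}$ activation patterns of its last $k$ steps. List the resulting $kWL+1$ preactivation and output polynomials. The list has at most $M4^{kWL}$ members. Their signs determine the true activations, neuron by neuron, and then the labels. One application of (5) finishes the proof. ∎

### A.2 Proof of Lemma 5

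(a) The function $H(u)=\delta^{-1}(\sigma(u+\delta)-\sigma(u))$ equals $1_{u\ge0}$ outside $(-\delta,0)$. For $j=Kl-1,\dots,0$, replace $y$ by
$$y-w^j\sum_{i=1}^{w-1}H(y-iw^j).$$
Each stage preserves the fractional part and leaves a value in $[0,w^j)$. Subtract the final value from the input. To divide an integer $a$ by $n$, use $y=a/n$ and $\delta=1/(2n)$.

(b) The map $v\mapsto\operatorname{dist}(wv,\mathbb Z)$ has $2w$ linear pieces on $[0,1]$. Its $j$th iterate is $\operatorname{dist}(w^jv,\mathbb Z)$. Iterate $Kl$ times from $v=y/w^{Kl}$.

(c) The first $b$ digits of $\beta$ place $\langle\beta\rangle$ in one of $2^b\le w$ disjoint closed intervals. On each interval these digits are constant, and the map $\mathrm{Sh}$ that deletes them is affine. After linear interpolation across the gaps, one layer of width $O(w)$ computes $\mathrm{Sh}$ and all $b$ digits. Repeat $2l$ times, adding $\sigma(\beta_j-|i-j|)$ to a running sum for each exposed digit $\beta_j$.

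(d) By (a), write $n=n_1+wn_2+w^2n_3$ with $0\le n_1,n_2<w$ and $0\le n_3<l$. Use $l$ blocks in series, indexed by $0\le j<l$. Block $j$ computes the $w$ indicators $\chi_i=\sigma(1-|n_1-i|)$ and adds
$$\sum_{i'=0}^{w-1}\sigma\Big(\sum_{i=0}^{w-1}\xi_{i+wi'+w^2j}\,\chi_i-|n_2-i'|-|n_3-j|\Big)$$
to a running sum. The total is $\xi_n$, and each block has width $O(w)$ and bounded depth. ∎

### A.3 Proof of Lemma 6

(a) Take the neurons $o[t]=\sigma(1)$ and $v_j[t]=\sigma(\zeta_t-j)$ for $j=0,1,2$, where
$$\zeta_t=3\langle\beta\rangle(1-o[t-1])+3\big(v_0[t-1]-2v_1[t-1]+2v_2[t-1]\big).$$
Write $u_t=\langle\beta_{t-1},\beta_t,\dots\rangle$, so that $3u_t=2\beta_{t-1}+u_{t+1}$. The zero initial state gives $\zeta_1=3u_1$. If $\zeta_t=3u_t$, then $v_0[t]=3u_t$ and $v_1[t]-v_2[t]=\beta_{t-1}$. Hence $\zeta_{t+1}=3u_{t+1}$.

(b) In both cases $\alpha_t=\sum_i\theta_i\chi_{i,t}$ with at most $Kwl$ terms, constants $\theta_i\ge0$ and bits $\chi_{i,t}$. For this, use binary expansion in the first case and indicators of the values in the second. Generate each sequence $(\chi_{i,t})_t$ by a tape, and sum the modules $\theta_i\sigma(v-V+V\chi_{i,t})$. ∎

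### A.4 Proof of Lemma 7

Put $R=wl$, $U=wl^2b$ and $S=w^2l^2b$.

**Step 1: scheduling.** We pass the strings through a queue with service rate $R$ and buffer size $U$, as in the calculus of Cruz [4]. Set $q_1=0$ and
$$m_t'=\min\{m_t,\ R+U-q_t\},\qquad q_{t+1}=\max\{q_t+m_t'-R,\ 0\}.$$
Then $0\le q_t\le U$. The first $m'_t$ bits of $s_t$ are *accepted*, and the rest *overflow*. We claim that
$$\sum_t(m_t-m_t')\le S.\tag{6}$$

Fix $n$ and cut $\{1,\dots,n\}$ just before each $t$ with $q_t=0$. In each piece containing an overflow, let $I$ be the initial segment ending at its last overflow. The queue is empty at the start of $I$, positive at each later time in $I$, and equal to $U$ just after $I$. Telescoping gives $\sum_{t\in I}m_t'=R|I|+U$.

Suppose there are $u$ such segments, with union $T$. Then $\kappa(T)\le u$, and (3) yields
$$\sum_{t\le n}(m_t-m_t')=\sum_{t\in T}m_t-R|T|-Uu\le S.$$
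This proves (6).

Let $o_t=\sum_{s<t}(m_s-m_s')$. The integers $q_t,m_t',o_t$ and all valid addresses below are at most $R+U+S<w^{7l}$. Lemma 6(b), with $v=1$, supplies $q_t,m'_t,o_t$ at step $t$.

**Step 2: accepted bits.** Define a bit sequence $\Gamma$ by
$$\Gamma_{(t-1)R+q_t+a}=s_t(a)\qquad(0\le a<m_t'),$$
with zeros elsewhere. These positions do not collide, since $R+q_{t+1}\ge q_t+m_t'$.

For $0\le\rho<R$, let tape $\rho$ carry the sequence $(\Gamma_{iR+\rho})_{i\ge0}$. At step $t$ it outputs a number $u_t^\rho\in[0,1]$ whose $i$th digit is $\Gamma_{(t-1+i)R+\rho}$.

Given $a<m_t'$, compute $q_t+a=iR+\rho$ by Lemma 5(a). Since $q_t+a<R+U$, we have $i\le lb$. Select the correct tape by
$$u_t^\rho=\sum_{\rho'=0}^{R-1}\sigma\big(u_t^{\rho'}-|\rho-\rho'|\big).$$
This is a sum of $wl$ modules of bounded size, each containing its own tape. Lemma 5(c) then reads digit $i$, which is $s_t(a)$.

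**Step 3: overflow bits.** Concatenate the overflow bits in time order. By (6), they fit into $w^2l$ words of length $lb$. Encode word $n$ as a number $\xi_n$ using $\langle\cdot\rangle$. Given $m'_t\le a<m_t$, compute $o_t+a-m_t'=n\,lb+i$ with $0\le i<lb$. Lemma 5(d) and (c) return $s_t(a)$.

**Step 4: selection.** Run both procedures, and clip their outputs to $[0,1]$ to get $y_1$ and $y_2$. Let $\chi$ be $m_t'-a$ clipped to $[0,1]$. The output
$$\sigma(y_1+\chi-1)+\sigma(y_2-\chi)$$
always lies in $[0,1]$, and it equals $s_t(a)$ at each valid address. ∎

### A.5 Proof of Lemma 8

Let $V_j$ be the span on $[0,1]^D$ of the $\psi_{j,\nu}$ with $\nu\in\{1-r,\dots,2^j-1\}^D$. We use the following standard properties of dyadic splines [5]:

- The spaces $V_j$ are nested.
- For each $j$, the $\psi_{j,\nu}$ form a nonnegative partition of unity.
- The coefficients of $v\in V_j$ are $O(\|v\|_\infty)$, uniformly in $j$.
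- For $f\in\mathcal H$ there are $v_j\in V_j$ with $\|f-v_j\|_\infty\lesssim2^{-j\gamma}$.

Put $F_{-1}=0$. Round the coefficients of $v_j-F_{j-1}\in V_j$ to the nearest multiples of $2^{-j\gamma}$, and add the result to $F_{j-1}$:
$$F_j=F_{j-1}+2^{-j\gamma}\sum_\nu n_{j,\nu}\psi_{j,\nu},\qquad n_{j,\nu}\in\mathbb Z.$$
Then $\|F_j-v_j\|_\infty\le2^{-j\gamma}$ for every $j$. It follows that $\|f-F_j\|_\infty\lesssim2^{-j\gamma}$ and $\|v_j-F_{j-1}\|_\infty\lesssim2^{-j\gamma}$. Hence $|n_{j,\nu}|\le A$ for a constant integer $A$.

Write $n_{j,\nu}=\sum_{i=1}^A(1_{n_{j,\nu}\ge i}-1_{n_{j,\nu}\le-i})$. Each index $\nu$ is uniquely of the form $(r+1)\mu-\varrho$, with $\varrho\in\{0,\dots,r\}^D$ and $\mu\in\{0,\dots,2^j-1\}^D$. Grouping by sign, $i$ and $\varrho$ gives a fixed list of $2A(r+1)^D$ terms. ∎

### A.6 Proof of Lemma 9

Write $j=j_t$, and let $s_t(\mu)$ be the coefficients of $G_t$. Set
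$$y=\frac{2^jz+\varrho}{r+1}\in[0,2^j]^D,\qquad\Psi(y)=\prod_{i=1}^D\psi\big((r+1)(y_i-\lfloor y_i\rfloor)\big).$$
If $\Psi(y)=0$, then $G_t(z)=0$. Otherwise every fractional part lies in $(0,r/(r+1))$. In that case $\lfloor y\rfloor\in\{0,\dots,2^j-1\}^D$ and $G_t(z)=s_t(\lfloor y\rfloor)\Psi(y)$.

The levels $j_t$ take $O(wl)$ values. Lemma 6(b) therefore multiplies a bounded nonnegative input exactly by any nonnegative function of $j_t$. Use it to compute $y$. Then use Lemma 5(a), with $\delta=1/(r+1)$, and Lemma 6(b) to compute the address $\sum_i2^{j(i-1)}\lfloor y_i\rfloor$. Here and below these lemmas are applied with a suitably larger $K$. Lemma 7 returns a value $\tilde s\in[0,1]$ that equals $s_t(\lfloor y\rfloor)$ whenever $\Psi(y)>0$.

By the symmetry and support of $\psi$,
$$\Psi(y)=\prod_i\psi(v_i),\qquad v_i=\frac r2+(r+1)\operatorname{dist}\Big(y_i+1-\frac r{2r+2},\ \mathbb Z\Big).$$
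Thus $\Psi$ is a fixed polynomial in the bounded quantities $\sigma(v_i-i')$, $0\le i'\le r$. Lemma 5(b) computes these exactly for every $z$.

By [9, Lemma 4.2], multiplication on $[-a,a]^2$ can be approximated within $24a^2w^{-l'}$ by a ReLU network of width $9w+1$ and depth $l'$. Use boundedly many such products, with $l'$ a large constant multiple of $l$, and clip the result. This gives $\tilde\Psi\in[0,1]$ with $|\tilde\Psi-\Psi(y)|\le w^{-Kl}$.

Whether or not $\Psi(y)$ vanishes, we have
$$|\min\{\tilde s,\tilde\Psi\}-G_t(z)|\le w^{-Kl}.$$
Finally, multiply the minimum by $2^{-j_t\gamma}$ at the given steps, and by 0 at all others, using Lemma 6(b). At those other steps we use $j_t=0$ in the preceding computations. ∎

### A.7 Proof of Proposition 3

Suppose $M$ inputs are shattered with given thresholds. The neurons in layer $i$ at time $s$ depend only on neurons with smaller $i+s$. Process the neurons in order of $i+s$, and then the outputs. There are $L+t$ rounds, each with at most $MWL$ polynomials of degree at most $L+t+1$. By (5),
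$$M\le(d+4)W^2L(L+t)\log\big(4eMWL(L+t+1)\big),$$
which gives the upper bound.

For the lower bound, take $w\asymp W$ and $l\asymp L$ with small enough constants. Lemma 7, with one nonempty string, shatters $w^2l^2b$ inputs. It remains to shatter $w^2ltb$ inputs.

Index these by $(n,\tau,i)$ with $0\le n<w^2l$, $1\le\tau\le t$ and $0\le i<b$. Let the first coordinate of token $s$ be
$$\frac{2(nb+i)+1_{s=\tau}}{2w^2lb}.$$
Given labels in $\{0,1\}$, store the label of $(n,\tau,i)$ as digit $(\tau-1)b+i$ of a number $\xi_n$. By Lemma 5, the network recovers $\xi_n$, $i$ and $1_{s=\tau}$ at every step $s$. By Lemma 6(b), it also obtains $1_{s=1}\xi_n$.

The map $\mathrm{Sh}$ of Appendix A.2 vanishes at 0. On $[0,1]$ it is therefore a linear combination of $O(w)$ functions $\sigma(u-\zeta)$ with $\zeta\ge0$, including $\zeta=0$. One recurrent layer with the neurons $\sigma(u_s-\zeta)$ then computes
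$$u_s=\mathrm{Sh}(u_{s-1})+1_{s=1}\xi_n,\qquad u_0=0.$$
Read digit $i$ of $u_s$, take its minimum with $1_{s=\tau}$, and accumulate the results in one recurrent neuron. At step $t$ that neuron holds the prescribed label. ∎
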